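\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Att}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}

\title{Clustering in Deep Stochastic Transformers: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random initialization changes how tokens cluster in a deep Transformer.
Fedorov, Sander, Elie, Marion and Lauri\`ere proved that normalized attention
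layers with random value matrices converge to a diffusion on a product of spheres.
They also proved that two tokens following this diffusion either merge or become
antipodal, and that the second outcome is possible exactly when $d-2<\cosh(2\beta)$,
where $d$ is the dimension and $\beta$ the inverse temperature.
We give short, self-contained proofs of both theorems under the original hypotheses.
The distance between the two tokens is a supermartingale for all $d$ and $\beta$,
which yields the dichotomy. The threshold is then the sign of a single drift
coefficient, so no scale function or boundary classification is needed.
The diffusion limit follows from the classical central limit theorem and one
Gr\"onwall estimate, without tightness or martingale problems.
\end{abstract}

\section{Introduction}

The layers of a Transformer \citep{vaswani} move a collection of tokens, and in a
deep network this motion can be modeled as an interacting particle system
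\citep{sander,geshkovski}. In the basic deterministic models, the tokens
typically collapse to one point. At initialization, however, each layer has its own
random weights.

\citet{fedorov} describe the effect of this randomness with two theorems. Their
Theorem~1 identifies the infinite-depth limit as a system of stochastic differential
equations (SDEs) with common noise. Their Theorem~2 locates a phase transition for
two tokens in that system. The first proof rests on a general diffusion-approximation
theorem, and the second on the boundary theory of one-dimensional diffusions.

In this paper, we prove both statements directly, using only the central limit theorem
and basic stochastic calculus. Our contributions are as follows:
\begin{itemize}
\item \textbf{A direct proof of the stochastic limit (Thm.~\ref{thm:limit}).}
A block of consecutive layers acts as one Euler step of the limiting SDE, up to
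a small error. One comparison then gives convergence of paths and invariance of the
sphere together.
\item \textbf{A three-step proof of the phase transition (Thm.~\ref{thm:phase}).}
After one It\^o computation, each assertion follows from a pointwise inequality.
The argument is the same for both attention mechanisms and all dimensions, and it
includes the critical case $d-2=\cosh(2\beta)$.
\end{itemize}

\noindent\textbf{Notations.}
Configurations are written $\bm x=(x^1,\dots,x^N)\in(\R^d)^N$, and
$\Sph=(\mathbb S^{d-1})^N$. We set $P^\perp_x=\operatorname{Id}-xx^\top$.
Vectors, configurations and matrices all carry the Euclidean norm $\|\cdot\|$.
The $d\times d$ matrix $W_t$ has independent standard Brownian entries, and
$\langle M\rangle$ is the quadratic variation of $M$.

\section{Background and related work}

\subsection{Transformers and Self-Attention}

Fix query and key matrices $Q,K$ and an inverse temperature $\beta$. Softmax and
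unnormalized self-attention are, respectively,
\[
\Att^{\mathrm S}_\beta(x^i,\bm x)
=\frac{\sum_{j=1}^N e^{\beta\langle Qx^i,Kx^j\rangle}x^j}
      {\sum_{j=1}^N e^{\beta\langle Qx^i,Kx^j\rangle}},
\qquad
\Att^{\mathrm U}_\beta(x^i,\bm x)
=\frac1N\sum_{j=1}^N e^{\beta\langle Qx^i,Kx^j\rangle}x^j .
\]
Both maps are smooth, and $\Att_\beta$ stands for either one.

\subsection{Related theoretical perspectives}

\noindent\textbf{Diffusion limits.}
\citet{fedorov} compare the network with an auxiliary truncated chain by a Gr\"onwall
argument. They obtain the limit of that chain from a theorem of Watanabe, and pass
from the resulting martingale problem to the SDE. The general theory of
\citet[Ch.~11]{sv} offers a similar route. In both cases, tightness and the
identification of the limit are carried out inside the cited theorem.
\citet{koubbi} allow random queries and keys and bound the error in the time
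marginals. \citet{agazzi} obtain pathwise estimates when the noise comes from wide
feedforward blocks, by coupling each layer with a Brownian increment.

\noindent\textbf{Strong approximation.}
Coupling block sums with Gaussian variables is a classical idea \citep{berkes}.
\citet{kifer} uses it to approximate recursions with weakly dependent noise by
diffusions, with rates. App.~\ref{app:limit} is an elementary instance of this method,
for independent noise and with no rate.

\noindent\textbf{Synchronization by common noise.}
Two-point motions on spheres are often analyzed through the boundary behavior of a
scalar diffusion \citep{cranston,engel}, and \citet{fedorov} proceed in this way.
Closest to our argument are \citet{shalova} and \citet{scardala}, who use powers of
the distance as supermartingales. The former treats a model without attention. The
latter apply the method near the synchronized state, in a model with random attention
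and feedforward blocks.

\noindent\textbf{Position of our work.}
Both theorems belong to \citet{fedorov}, and theirs are the only earlier proofs of
these statements that we know. From their work we keep three ideas, all rederived below:
expanding the normalization, reducing to the overlap of the tokens, and applying
$\operatorname{artanh}$ to show that the overlap never reaches $\pm1$.
Lyapunov functions and exponential barriers are standard tools, associated with Hopf's
maximum principle and with \citet{khasminskii}.
What we add is the observation that the distance itself is a global supermartingale in
this model, and that the $\operatorname{artanh}$ coordinate also displays the threshold.
Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
\toprule
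Claim & \citet{fedorov} & This paper\\
\midrule
Diffusion limit & Auxiliary chain, Gr\"onwall, Watanabe's theorem, equivalence of
martingale problems and SDEs & Central limit theorem on blocks, Gr\"onwall\\[3pt]
Sphere invariance & Separate It\^o computation & Consequence of the limit\\[3pt]
Dichotomy & Boundary classification, exit probabilities, identification of a stopped
martingale's limit & The distance is a supermartingale\\[3pt]
Threshold & Asymptotics of the singular scale integral & Sign of the drift, one explicit
barrier\\
\bottomrule
\end{tabular}
\end{table}

\section{Deep Stochastic Transformers}

A layer consists of attention, a residual connection scaled by $1/\sqrt L$, and
normalization of each token:
\begin{equation}\label{eq:chain}
X^i_{n+1}=
\frac{X^i_n+L^{-1/2}\,V_{n+1}\Att_\beta(X^i_n,\bm X_n)}
     {\bigl\|X^i_n+L^{-1/2}\,V_{n+1}\Att_\beta(X^i_n,\bm X_n)\bigr\|},
\qquad 1\le i\le N,\quad n\ge0 .
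\end{equation}
The input $\bm X_0\in\Sph$ may be random, and is independent of the driving noise.

\begin{assumption}\label{ass:V}
The value matrices $V_1,V_2,\dots\in\R^{d\times d}$ are i.i.d. Their entries are
independent, bounded and centered, with common variance $\sigma^2>0$.
\end{assumption}

We take $L$ large enough that the residual term in \eqref{eq:chain} always has norm at
most $1/2$, so that the recursion is well defined.

\section{Continuous Time Limit}

Place layer $n$ at time $n/L$ and interpolate linearly:
\[
\bm X_L(t)=\bm X_n+(Lt-n)(\bm X_{n+1}-\bm X_n),\qquad n\le Lt<n+1 .
\]

\begin{theorem}[Continuous-time limit; \citealp{fedorov}]\label{thm:limit}
Let Assumption~\ref{ass:V} hold, with $N,d,\beta,Q,K$ arbitrary. The system
\begin{equation}\label{eq:sde}
dY^i_t=\frac{(1-d)\sigma^2}{2}\,\|\Att_\beta(Y^i_t,\bm Y_t)\|^2\,Y^i_t\,dt
+\sigma P^\perp_{Y^i_t}\,dW_t\,\Att_\beta(Y^i_t,\bm Y_t),
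\qquad \bm Y_0=\bm X_0,
\end{equation}
has a unique solution, which stays in $\Sph$ almost surely. As $L\to\infty$, the
process $\bm X_L$ converges in distribution to $\bm Y$ in $C(\R_+;(\R^d)^N)$, equipped
with locally uniform convergence.
\end{theorem}

The proof, given in App.~\ref{app:limit}, groups the layers into blocks of length about
$L^{1/4}$. A block is short enough that the tokens barely move in it, so the noise acts
essentially through the sum of its value matrices. It is also long enough that this sum
is nearly Gaussian.

\section{Clustering}

\subsection{Notion of Clustering}

\begin{definition}
For a solution of \eqref{eq:sde} with $N=2$, the events of \textbf{single} and
\textbf{antipodal clustering} are
\[
A_1=\Bigl\{\lim_{t\to\infty}\|Y^1_t-Y^2_t\|=0\Bigr\},\qquad
A_2=\Bigl\{\lim_{t\to\infty}\|Y^1_t+Y^2_t\|=0\Bigr\}.
\]
\end{definition}

\subsection{The Phase Transition in $\beta$ and $d$}

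\begin{assumption}\label{ass:QK}
We have $Q^\top K=\operatorname{Id}$.
\end{assumption}

\begin{theorem}[Phase transition; \citealp{fedorov}]\label{thm:phase}
Let $N=2$ and $d\ge2$, and let Assumption~\ref{ass:QK} hold. Let $\bm Y$ solve
\eqref{eq:sde} with $Y^1_0\neq\pm Y^2_0$ almost surely. Then:
\begin{enumerate}
\item $\Prob(A_1)+\Prob(A_2)=1$ and $\Prob(A_1)>0$;
\item if $d-2\ge\cosh(2\beta)$, then $\Prob(A_2)=0$;
\item if $d-2<\cosh(2\beta)$, then $\Prob(A_2)>0$.
\end{enumerate}
\end{theorem}

In \citet{fedorov}, the condition $Y_0^1\ne\pm Y_0^2$ is imposed at the start of the
proof. It cannot be dropped, because equal or antipodal tokens remain so forever
(Remark~\ref{rem:degenerate}). Theorem~\ref{thm:phase} is proved in
App.~\ref{app:clustering}.

\medskip
\noindent\textbf{Origin of the threshold.}
Let $Z_t=\langle Y^1_t,Y^2_t\rangle$ be the overlap, and set
\begin{equation}\label{eq:Rg}
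R_t=\operatorname{artanh}Z_t=\log\frac{\|Y^1_t+Y^2_t\|}{\|Y^1_t-Y^2_t\|},
\qquad
g(z)=z+\frac{d-2}{\cosh(\beta(1-z))}.
\end{equation}
Then $A_1=\{R_t\to+\infty\}$ and $A_2=\{R_t\to-\infty\}$. We will see that the drift
of $R_t$ is a positive multiple of $g(Z_t)$. The minimum of $g$ on $[-1,1]$ is
\[
g(-1)=\frac{d-2}{\cosh(2\beta)}-1 .
\]
The theorem thus says that antipodal clustering is possible exactly when this drift is
negative somewhere.

\section*{Conclusion}

We have derived the diffusion limit and the two-token phase transition of deep stochastic
Transformers from a block coupling and three drift inequalities. The clustering argument
uses the symmetry of the $2\times2$ attention matrix, and we make no claim about
clustering for $N\ge3$ or for general $Q^\top K$.

\section*{Impact statement}

This work simplifies proofs of known mathematical results and introduces no new model or
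application.

\appendix

\section{Continuous Time Limit}\label{app:limit}

\subsection{Background and Notation Convention}

Besides It\^o's formula, the It\^o isometry and Gr\"onwall's lemma, the two appendices use
the following textbook facts \citep{kallenberg}.
\begin{itemize}
\item Normalized sums of i.i.d.\ centered, square-integrable vectors converge in
distribution to the centered Gaussian with the same covariance. Random vectors that
converge in distribution have copies that converge almost surely (Skorokhod).
\item An SDE with bounded Lipschitz coefficients has a unique strong solution, whose law
is determined by the initial law. Uniqueness also holds up to any stopping time.
\item A martingale, discrete or continuous, satisfies
$\E\sup_{s\le t}\|M_s\|^2\le4\,\E\|M_t\|^2$. A nonnegative continuous supermartingale
has a finite limit almost surely (Doob).
\end{itemize}

Write \eqref{eq:sde} as $d\bm Y_t=b(\bm Y_t)\,dt+\sigma\Sigma(\bm Y_t)\,dW_t$, where
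$\Sigma(\bm x)$ acts linearly on matrices:
\[
b(\bm x)^i=\frac{(1-d)\sigma^2}{2}\|\Att_\beta(x^i,\bm x)\|^2x^i,
\qquad
(\Sigma(\bm x)V)^i=P^\perp_{x^i}V\Att_\beta(x^i,\bm x).
\]
We multiply $b$ and $\Sigma$ by a smooth, compactly supported cutoff equal to $1$ near
$\Sph$, which makes them bounded and Lipschitz. The cutoff is removed at the end of the
proof. Fix $T>0$ and put
\[
\delta=L^{-1/2},\qquad m=\lfloor L^{1/4}\rfloor,\qquad h=m\delta^2 .
\]
A block consists of $m$ layers and lasts for time $h$. As $L\to\infty$, we have
$m\to\infty$, while $h$, $m\delta$ and $m^3\delta^2$ tend to $0$. The constants $C$, and
those implicit in $O(\cdot)$, are deterministic and depend only on $T$ and the model,
not on $L$.

\subsection{Proof of Theorem~\ref{thm:limit}}

\paragraph{Step 1. [Coupling]}
Let $S_m=m^{-1/2}(V_1+\dots+V_m)$, and let $G$ be a matrix of independent standard
Gaussians. By the central limit theorem and Skorokhod's representation, there are copies
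with $S_m\to\sigma G$ almost surely. Since $\E\|S_m\|^2=\E\|\sigma G\|^2$, Fatou's lemma
applied to $2\|S_m\|^2+2\|\sigma G\|^2-\|S_m-\sigma G\|^2\ge0$ gives
\[
\varepsilon_m:=\E\|S_m-\sigma G\|^2\longrightarrow0 .
\]
Given the pair $(S_m,G)$, sample $V_1,\dots,V_m$ from their conditional law given $S_m$,
and sample a Brownian bridge from $0$ to $\sqrt h\,G$ on $[0,h]$. This defines one block.
Concatenate independent copies of it, independent of $\bm X_0$. We obtain a sequence
$(V_n)$ with the prescribed law and a Brownian motion $W$, such that for all $k\ge0$
\begin{equation}\label{eq:coupling}
\E\|\xi_k-\sigma\Delta W_k\|^2=h\varepsilon_m,
\qquad\text{where}\quad
\xi_k=\delta\sum_{j=1}^m V_{km+j},\quad \Delta W_k=W_{(k+1)h}-W_{kh}.
\end{equation}
Let $\G_k$ be generated by $\bm X_0$ and the first $k$ blocks, and let $\mathcal F_t$ be
generated by $\G_{\lfloor t/h\rfloor}$ and $(W_s)_{s\le t}$. The blocks are independent,
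and $\mathcal F_t$ reveals the value matrices of completed blocks only. Hence $W$ is an
$(\mathcal F_t)$-Brownian motion. Let $\bm Y$ solve the cut-off SDE driven by $W$. Its law
does not depend on $L$.

\paragraph{Step 2. [A Block Is an Euler Step]}
Let $\|x\|=1$ and $\|y\|\le1/2$, and put $w=P^\perp_xy/(1+\langle x,y\rangle)$. Then
\[
\frac{x+y}{\|x+y\|}=\frac{x+w}{\sqrt{1+\|w\|^2}}
=x+P^\perp_xy-\langle x,y\rangle P^\perp_xy-\tfrac12\|P^\perp_xy\|^2x+O(\|y\|^3).
\]
For a fixed vector $u$, the vector $y=\delta V_1u$ is centered with covariance
$\delta^2\sigma^2\|u\|^2\operatorname{Id}$. Thus $\E[\langle x,y\rangle P^\perp_xy]=0$
and $\E\|P^\perp_xy\|^2=(d-1)\delta^2\sigma^2\|u\|^2$.
For $km\le n<(k+1)m$, the matrix $V_{n+1}$ is independent of $(\G_k,\bm X_n)$, so
\begin{align*}
\bm X_{n+1}-\bm X_n&=\delta\,\Sigma(\bm X_n)V_{n+1}+O(\delta^2),\\
\E[\bm X_{n+1}-\bm X_n\mid\G_k,\bm X_n]&=\delta^2\,b(\bm X_n)+O(\delta^3).
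\end{align*}
In particular, $\bm X_n=\bm X_{km}+O(m\delta)$ throughout the block. Define the deviation
of the block from an Euler step by
\[
e_k=\bm X_{(k+1)m}-\bm X_{km}-h\,b(\bm X_{km})-\sigma\Sigma(\bm X_{km})\Delta W_k .
\]
Sum the two expansions over the block, and use the Lipschitz bounds to replace $\bm X_n$
by $\bm X_{km}$ in the coefficients. This gives
\[
e_k=\Sigma(\bm X_{km})(\xi_k-\sigma\Delta W_k)+O(m^2\delta^2),
\qquad
\E[e_k\mid\G_k]=O(m^2\delta^3).
\]
The variables $e_k-\E[e_k\mid\G_k]$ are martingale differences. By Doob's inequality and
\eqref{eq:coupling},
\begin{equation}\label{eq:errors}
\E\max_{k\le T/h}\Bigl\|\sum_{j<k}e_j\Bigr\|^2
\le\frac Ch\bigl(h\varepsilon_m+m^4\delta^4\bigr)+C\Bigl(\frac{m^2\delta^3}{h}\Bigr)^2
\le C(\varepsilon_m+m^3\delta^2)\longrightarrow0 .
\end{equation}

\paragraph{Step 3. [Comparison]}
For $kh\le t<(k+1)h$, set $\bar{\bm X}_t=\bm X_{km}$. This process is
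$(\mathcal F_t)$-adapted, and by the definition of $e_k$,
\begin{align*}
\bar{\bm X}_t&=\bm X_0+\int_0^tb(\bar{\bm X}_s)\,ds
 +\sigma\int_0^t\Sigma(\bar{\bm X}_s)\,dW_s+\rho_t,\\
\rho_t&=\sum_{j<k}e_j-(t-kh)\,b(\bm X_{km})-\sigma\Sigma(\bm X_{km})(W_t-W_{kh}).
\end{align*}
The second term of $\rho_t$ is $O(h)$. For $t\le T$, the third is bounded by a constant
times $\sup\{\|W_s-W_{s'}\|: s,s'\le T,\ |s-s'|\le h\}$, which tends to $0$ in $L^2$ by
path continuity and dominated convergence. With \eqref{eq:errors}, this shows that
$\E\sup_{t\le T}\|\rho_t\|^2\to0$.

Now subtract the equation for $\bm Y$. By Doob's inequality, the It\^o isometry and the
Lipschitz bounds, the finite quantity
$\varphi(t)=\E\sup_{s\le t}\|\bar{\bm X}_s-\bm Y_s\|^2$ satisfies
\[
\varphi(t)\le3\,\E\sup_{s\le T}\|\rho_s\|^2+C\int_0^t\varphi(s)\,ds,\qquad t\le T .
\]
Gr\"onwall's lemma gives $\varphi(T)\to0$. Since $\bm X_L(t)=\bar{\bm X}_t+O(m\delta)$,
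\[
\E\sup_{t\le T}\|\bm X_L(t)-\bm Y_t\|^2\longrightarrow0\qquad\text{for every }T .
\]
The law of $\bm Y$ is fixed, so $\bm X_L$ converges to $\bm Y$ in distribution.

Finally, $\bar{\bm X}$ takes values in $\Sph$, so
$\E\sup_{t\le T}\operatorname{dist}(\bm Y_t,\Sph)^2\le\varphi(T)$. The left side does not
depend on $L$, hence it is zero. Thus $\bm Y$ stays in $\Sph$ and solves \eqref{eq:sde}
without the cutoff. Any other solution agrees with $\bm Y$ until it leaves a neighborhood
of $\Sph$, and therefore agrees with it forever. \qed

\section{Long-Time Behavior and Clustering}\label{app:clustering}

\paragraph{Outline of the Analysis.}
We compute the dynamics of the process $R_t$ from \eqref{eq:Rg}, and then prove the three
assertions of Theorem~\ref{thm:phase} in order. Apart from continuity and the value of
$g(-1)$, we need only two properties of $g$, both immediate from $d\ge2$:
\begin{equation}\label{eq:g}
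g(z)\ge z
\qquad\text{and}\qquad
g(-1)\le g(z)\le d-1
\qquad\text{for }z\in[-1,1].
\end{equation}

\subsection{Overlap Dynamics}

\begin{lemma}\label{lem:R}
In the setting of Theorem~\ref{thm:phase}, almost surely $R_t$ is finite for all $t$, and
\begin{equation}\label{eq:R}
R_t=R_0+\int_0^t\kappa_s\,g(Z_s)\,ds+M_t,\qquad d\langle M\rangle_t=2\kappa_t\,dt .
\end{equation}
Here $M$ is a continuous martingale with $M_0=0$, and the adapted process $\kappa$ lies
between two positive constants.
\end{lemma}

\begin{proof}
Drop the time index and write $x=Y^1$, $y=Y^2$. The two attention vectors are
\[
u=px+qy,\qquad v=qx+py,\qquad (p,q)=c\,(e^\beta,e^{\beta Z}),
\]
with $c=1/2$ for $\Att^{\mathrm U}_\beta$ and $c=1/(e^\beta+e^{\beta Z})$ for
$\Att^{\mathrm S}_\beta$. In both cases $\kappa=\sigma^2(p^2+q^2)$ lies between two
positive constants, and $2pq/(p^2+q^2)=1/\cosh(\beta(1-Z))$. Put
\[
\alpha=\|u\|^2=\|v\|^2=p^2+q^2+2pqZ,\qquad
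\gamma=\langle u,v\rangle=(p^2+q^2)Z+2pq,
\]
so that
\[
\alpha-Z\gamma=(p^2+q^2)(1-Z^2),\qquad \gamma-Z\alpha=2pq\,(1-Z^2).
\]
By It\^o's product rule, $dZ=\mu\,dt+dU$, where
\[
\mu=\sigma^2\bigl[(1-d)\alpha Z+\gamma\operatorname{tr}(P^\perp_xP^\perp_y)\bigr],
\qquad
dU=\sigma\langle y-Zx,\,dW\,u\rangle+\sigma\langle x-Zy,\,dW\,v\rangle .
\]
The trace equals $d-2+Z^2$. The vectors $y-Zx$ and $x-Zy$ have squared norm $1-Z^2$ and
inner product $-Z(1-Z^2)$. Therefore\footnote{This agrees with the overlap equations of
\citet{fedorov}, except that their displayed softmax diffusion coefficient omits a factor
$\sqrt2$. The drift-to-variance ratio they use afterwards is the correct one.}
\begin{equation}\label{eq:Z}
\begin{aligned}
\mu&=\sigma^2\bigl[(d-2)(\gamma-Z\alpha)-Z(\alpha-Z\gamma)\bigr]
    =\kappa\,(1-Z^2)\bigl(g(Z)-2Z\bigr),\\
d\langle U\rangle&=2\sigma^2(1-Z^2)(\alpha-Z\gamma)\,dt=2\kappa\,(1-Z^2)^2\,dt .
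\end{aligned}
\end{equation}
Let $\zeta=\inf\{t:|Z_t|=1\}$ and $M_t=\int_0^t\mathbf 1_{\{s<\zeta\}}(1-Z_s^2)^{-1}dU_s$.
Since $\langle M\rangle_t=2\int_0^{t\wedge\zeta}\kappa_s\,ds\le Ct$, this is a continuous
martingale on all of $\R_+$. Before time $\zeta$, It\^o's formula gives
\[
dR=\frac{dZ}{1-Z^2}+\frac{Z\,d\langle U\rangle}{(1-Z^2)^2}=\kappa\,g(Z)\,dt+dM .
\]
The drift is bounded. If $\zeta$ were finite, $R$ would therefore be bounded on
$[0,\zeta)$, contradicting $|Z_\zeta|=1$. Hence $\zeta=\infty$ almost surely.
\end{proof}

\subsection{Proof of the Phase Transition (Theorem~\ref{thm:phase})}

For $r\in\R$, write $z=\tanh r$ and $\mathcal Lf(r)=f''(r)+g(z)f'(r)$. If $f$ is smooth
and $f,f',f''$ are bounded, then by \eqref{eq:R} and It\^o's formula,
\begin{equation}\label{eq:dynkin}
f(R_t)-\int_0^t\kappa_s\,\mathcal Lf(R_s)\,ds\quad\text{is a martingale.}
\end{equation}

\paragraph{Step 1. [Dichotomy]}
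Let $D(r)=\sqrt{2-2z}$, so that $D(R_t)=\|Y^1_t-Y^2_t\|$. Since $dz/dr=1-z^2$,
\[
D'=-\tfrac12(1+z)D,\qquad D''=\bigl[\tfrac14(1+z)^2-\tfrac12(1-z^2)\bigr]D .
\]
As $D'<0$ and $g(z)\ge z$, we get
\[
\mathcal LD\le D''+zD'=-\tfrac14(1-z^2)D .
\]
By \eqref{eq:dynkin}, $D(R_t)$ is a supermartingale with values in $[0,2]$, and
\[
\E\int_0^\infty\kappa_t\,(1-Z_t^2)\sqrt{2-2Z_t}\;dt\le8 .
\]
The supermartingale converges almost surely, and hence so does $Z_t$. The integral is
almost surely finite and $\kappa$ is bounded below, so the limit of $Z_t$ is $\pm1$.
Thus $\Prob(A_1)+\Prob(A_2)=1$. Moreover,
$2\,\Prob(A_2)=\lim_{t\to\infty}\E D(R_t)\le\E D(R_0)<2$, so $\Prob(A_1)>0$.

\paragraph{Step 2. [The Case $d-2\ge\cosh(2\beta)$]}
Here $g\ge g(-1)\ge0$, so $R_t\ge R_0+M_t$, and $A_2$ forces $M_t\to-\infty$. For an
integer $k\ge1$, let $\tau_k$ be the first time at which $M$ equals $k$. The nonnegative
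martingale $k-M_{t\wedge\tau_k}$ has a finite limit almost surely, so the event
$\{M_t\to-\infty,\ \tau_k=\infty\}$ is null. A continuous path tending to $-\infty$ is
bounded above, so it has $\tau_k=\infty$ for some $k$. Hence $\Prob(A_2)=0$.

\paragraph{Step 3. [The Case $d-2<\cosh(2\beta)$]}
Here $g(-1)<0$, so there are $\eta\in(0,1)$ and $r_0\in\R$ such that $g(z)\le-\eta$
whenever $r\le r_0$. Choose $a\in(0,\eta]$ so small that $e^{ar_0}/a\ge d$, and let
$F(r)=\exp(-e^{ar}/a^2)$. Then $F,F',F''$ are bounded, and
\[
\mathcal LF=\frac{e^{ar}}{a}\Bigl(\frac{e^{ar}}{a}-a-g(z)\Bigr)F\ge0 .
\]
Indeed, $a+g(z)\le0$ for $r\le r_0$, while $a+g(z)\le d\le e^{ar}/a$ for $r\ge r_0$ by
\eqref{eq:g}. So $F(R_t)$ is a bounded submartingale. Since $F(-\infty)=1$ and
$F(+\infty)=0$, Step~1 shows that it converges almost surely to $\mathbf 1_{A_2}$.
Therefore
\[
\Prob(A_2)=\lim_{t\to\infty}\E F(R_t)\ge\E F(R_0)>0 .
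\]
This proves Theorem~\ref{thm:phase}. \qed

\begin{remark}[Degenerate initial conditions]\label{rem:degenerate}
The identities \eqref{eq:Z} hold for every initial condition in $\Sph$. They show that the
drift of $1-Z_t^2$ is at most $C(1-Z_t^2)$, so $\E(1-Z_t^2)\le e^{Ct}\,\E(1-Z_0^2)$.
If $Z_0=\pm1$, it follows by continuity that $Z_t=Z_0$ for all $t$.
\end{remark}

\end{document}
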